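# The Exact Rates of Universal Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study average-cost control of a Markov process whose transition kernel and order are both unknown. Farias, Moallemi, Van Roy, and Weissman showed that the number of non-optimal decisions among the first $T$ can be made $o(T)$. We determine exactly which rates are attainable. For any $f\uparrow\infty$, this number can be made $o(f(T))$ almost surely, or $o(f(T)\log T)$ in expectation. This holds for every kernel governed by an unknown finite automaton, without positivity or uniqueness assumptions. Neither bound is possible with $f$ constant, and we characterize the whole trade-off between the two. A second algorithm remains asymptotically optimal for all positive kernels of finite order and has regret $O(\log T)$ for almost all of them.**

## I. Introduction

A controller that does not know the dynamics of its system must spend some decisions on experiments. We determine how many are needed when even the length of the system's memory is unknown. We first fix the model.

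Let $\mathbb X$ and $\mathbb A$ be finite sets of observations and actions, each with at least two elements, and put $\mathcal Z=\mathbb A\times\mathbb X$. At time $t$, a possibly randomized policy chooses $A_t$, observes $X_t$, and pays $g(X_t)$. The function $g:\mathbb X\to[0,1]$ is known and not constant. The history $H_t=(A_1,X_1,\dots,A_t,X_t)$ is a word of length $t$ over $\mathcal Z$, and
$$\Pr(X_t=x\mid H_{t-1},A_t)=P(x\mid H_{t-1},A_t)$$
for an unknown kernel $P$.

The kernel has *order $K$* if, for $|h|\ge K$, the distribution $P(\cdot|h,a)$ depends on $h$ only through its last $K$ pairs. Let $\mathcal P$ consist of the kernels that have some order $K$ and are strictly positive for $|h|\ge K$. Up to a shift of the action index, this is the model of [1].

More generally, the kernel is *finite-state* if it depends on $h$ only through the state $s(h)$ that some deterministic finite automaton reaches on reading $h$. Such models are also called regular decision processes [3]. They include all kernels of finite order.

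*Example 1:* Binary inputs pass through a differential encoder and then a memoryless channel. The law of $X_t$ depends on $A_1\oplus\dots\oplus A_t$. This kernel has two states but, in general, no finite order.

An action is a *mistake* unless it is optimal for all discount factors close to 1. Let $M_T$ count the mistakes up to time $T$. Our upper bounds on $M_T$ hold for every finite-state kernel. Statements about cost use the following condition, which holds throughout $\mathcal P$.

*Assumption 1:* The optimal long-term average cost has the same value $\lambda^*$ from every history.

Under Assumption 1, the *regret* is
$$R_T=\mathbb E\sum_{t=1}^T\big(g(X_t)-\lambda^*\big).$$

Farias, Moallemi, Van Roy, and Weissman [1] treat kernels in $\mathcal P$ with a unique optimal stationary policy. Given a discount factor sufficiently close to 1, their algorithm almost surely has $M_T=o(T)$ and average cost tending to $\lambda^*$. We prove the following.

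1. For any $f\uparrow\infty$, one policy has $M_T=o(f(T))$ almost surely under every finite-state kernel. Another has $\mathbb EM_T=o(f(T)\log T)$ (Theorem 1 and Corollary 1).
2. Suppose a policy has regret $O(T^\beta)$ throughout $\mathcal P$, for some $\beta<1$. Then $R_T/\log T\to\infty$ under *every* kernel in $\mathcal P$, apart from those for which all policies have bounded regret (Theorem 2).
3. Under mild monotonicity conditions, an almost sure rate $m(T)$ and an expected rate $r(T)\ge m(T)$ are jointly attainable if and only if $m(T)/(1+\log(T/r(T)))\to\infty$ (Theorem 3).
4. One policy attains $\lambda^*$ almost surely throughout $\mathcal P$ and has $R_T=O(\log T)$ on an open set of full measure in every order (Theorem 4).

These results concern a fixed kernel as $T\to\infty$. Implied constants may depend on the kernel and, in almost sure statements, on the sample path.

Several lines of work are related. The journal version [2] of [1] proves asymptotic optimality for finite order under Assumption 1. Unknown order is also a case of selecting a state representation. There, regret of order $T^{2/3}$ is known for countably many candidates [4], and of order $\sqrt T$ for finitely many [5], [6], up to logarithmic factors. Those bounds are explicit in finite time, which ours are not. When the state space is known, logarithmic regret is classical [7], [8], and its optimal constant has been identified [9], [10].

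The closest precedents for our rates are in bandit problems. Kleinberg and Slivkins [11] found metric spaces of arms for which every rate $\omega(\log T)$ is attainable but $O(\log T)$ is not. Hira et al. [12] prove a super-logarithmic lower bound for rarely switching algorithms in Markovian bandits with hidden states. Cowan and Katehakis [13] obtain arbitrarily slow almost sure regret for finitely many arms. Fan and Glynn [14] relate light exploration to heavy regret tails.

Our first algorithm borrows the distinction between known and unknown states from [15] and the reuse of random trajectories from [16]. The converse applies a change of measure, as in [17], to many alternatives, as in [11]. Its main step is to construct those alternatives around any given kernel, with an information cost per trial that does not grow with their number.

Section II reviews the case of a known kernel. Sections III and IV present and analyze the first algorithm. Section V proves the converse, Section VI gives the second algorithm, and Section VII lists open questions.

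## II. Classical Solution

Fix a finite-state kernel. For $\alpha\in(0,1)$, the optimal discounted cost solves
$$J_\alpha(h)=\min_aQ_\alpha(h,a),\qquad Q_\alpha(h,a)=\sum_xP(x|h,a)\big[g(x)+\alpha J_\alpha(hax)\big].$$
Both functions depend on $h$ only through $s(h)$.

By Blackwell's theorem [18], one stationary deterministic policy $\mu^*$ is optimal for all $\alpha$ in some interval $(\alpha_0,1)$. On that interval $J_\alpha(h)$ is rational in $\alpha$. Hence $Q_\alpha(h,a)-J_\alpha(h)$ either vanishes identically there or is positive near 1. The second case is that of a mistake. There are finitely many states and actions, so for some integer $j$ and all $\alpha$ close to 1, every mistake satisfies
$$Q_\alpha(h,a)-J_\alpha(h)\ge(1-\alpha)^j.\tag{1}$$
When the optimal stationary policy is unique, mistakes are exactly the departures from it.

Under Assumption 1, we have the expansion $J_\alpha(h)=\lambda^*/(1-\alpha)+w(h)+O(1-\alpha)$. Letting $\alpha\uparrow1$ in $Q_\alpha-J_\alpha$ gives
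$$\Delta(h,a):=\sum_xP(x|h,a)\big[g(x)+w(hax)\big]-\lambda^*-w(h)\ge0,$$
with equality whenever $a$ is not a mistake. Put $\Delta_t=\Delta(H_{t-1},A_t)$, and call $G_T=\sum_{t\le T}\Delta_t$ the *pathwise regret*. For any policy and starting history $H_0$,
$$\sum_{t=1}^T\big(g(X_t)-\lambda^*\big)=G_T+w(H_0)-w(H_T)+Y_T,\tag{2}$$
where $Y$ is a martingale with bounded increments and $Y_0=0$. Consequently
$$0\le G_T\le\Delta_{\max}M_T,\qquad R_T=\mathbb EG_T+O(1).\tag{3}$$
Azuma's maximal inequality at dyadic times and the Borel–Cantelli lemma give $Y_T=O(\sqrt{T\log\log T})$ almost surely.

Finally, let $P\in\mathcal P$ have order $K$, with entries at least $p>0$ for $|h|\ge K$. From any such history, we can produce a prescribed word in $\mathcal Z^K$ by playing its actions in repeated blocks. The expected time is at most $Kp^{-K}$. Thus Assumption 1 holds in $\mathcal P$.

## III. A Universal Scheme

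The algorithm summarizes each history by a *context* $\phi_d(h)$ in a finite set $U_d$, where $d\ge2$ is a slowly growing *level*. We let $\phi_d(h)$ list the states reached on input $h$ by all deterministic automata with state set $\{1,\dots,d\}$ and initial state 1. For any finite-state kernel, $\phi_d(h)$ determines $s(h)$ once $d$ is large. We use only this property, so for kernels of finite order the last $d$ pairs of $h$ would serve as well.

At level $d$, put $\alpha=1-1/d$ and $n=d^2$. A *plan* is a deterministic rule for choosing $n$ successive actions from the observations made since it began. Let $\Pi_d$ be the finite set of plans.

A *probe* consists of $n$ steps with independent uniform actions. If its record is $(a_1,x_1,\dots,a_n,x_n)$, it gives the plan $\pi$ the *score*
$$|\mathbb A|^n\,\mathrm I\{\text{the record follows }\pi\}\sum_{i=1}^n\alpha^{i-1}g(x_i).$$
Define
$$b_d=\Big\lceil d^2\,4^d\,|\mathbb A|^{2n}\big(d+\log(2|U_d||\Pi_d|)\big)\Big\rceil,\qquad c_d=n\,b_d\,|U_d|.$$

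The inputs are a nondecreasing function $f(t)\to\infty$ and a nondecreasing function $\ell(t)\ge1$. Let $d_t$ be the largest $d\ge2$ with $d\sum_{i=2}^dc_i\le f(t)$, or 2 if there is none. Let $\ell_t$ be the least power of two that is at least $\ell(t)$. An *epoch* is a maximal interval on which $(d_t,\ell_t)$ is constant. Since $d_t\to\infty$, all epochs are finite.

---
**Algorithm 1** Learning by probes. The following is run in each epoch, with that epoch's parameters $(d,\ell)$.

1. Discard all stored probes.
2. Until the epoch ends, compute the context $u$ of the current history and do one of the following.
   - {explore} If fewer than $\ell b_d$ probes are stored at $u$, run a probe and store it at $u$. Abandon the probe if the epoch ends first.
   - {exploit} Otherwise, find a plan with the least total score on the probes stored at $u$, and play only its first action.

---

The probes stored at a context form a tree of depth $n$, and backward induction on this tree finds the minimizing plan. The algorithm needs no information about $P$, including a suitable discount factor.

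## IV. Analysis

We first treat a single epoch.

*Lemma 1:* An epoch with parameters $(d,\ell)$ spends at most $c_d\ell$ steps in probes. For each finite-state kernel there is $d_0$ such that, if $d\ge d_0$, then with probability at least $1-e^{-d-\ell}$ no exploitation step of the epoch is a mistake. This holds for any starting history and any prescribed epoch length.

*Proof:* Each context starts at most $\ell b_d$ probes, which gives the first claim.

Take $d$ large enough that $\phi_d$ determines $s$. The expected discounted $n$-step cost of a plan $\pi$ from a history $h$ is then a function $J^\pi(u)$ of $u=\phi_d(h)$. On a probe from $h$, the score of $\pi$ lies in $[0,d|\mathbb A|^n]$ and has conditional mean $J^\pi(u)$.

Fix $u$ and $\pi$. For $i\le\ell b_d$, let $\xi_i$ be the score on the $i$th completed probe from $u$ minus $J^\pi(u)$. Set $\xi_i=0$ if there is no such probe. Whether a probe will be completed is known when it starts, so the $\xi_i$ are martingale differences. By the Azuma–Hoeffding inequality,
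$$\Pr\Big(\Big|\sum_i\xi_i\Big|>2^{-d}\ell b_d\Big)\le2\exp\Big(-\frac{2\ell b_d}{d^24^d|\mathbb A|^{2n}}\Big)\le\frac{e^{-d-\ell}}{|U_d||\Pi_d|}.$$
Thus, with probability at least $1-e^{-d-\ell}$, every average score used in exploitation is within $2^{-d}$ of the corresponding $J^\pi(u)$.

On this event, suppose the algorithm selects at $h$ the plan $\hat\pi$, with first action $a$. Costs after step $n$ contribute at most $\alpha^n/(1-\alpha)\le de^{-d}$ to a discounted sum. Hence
$$Q_\alpha(h,a)\le J^{\hat\pi}(u)+de^{-d}\le\min_\pi J^\pi(u)+2^{1-d}+de^{-d}\le J_\alpha(h)+2^{1-d}+de^{-d}.$$
For large $d$, the error is less than $d^{-j}$. By (1), $a$ is not a mistake. ∎

*Theorem 1:* Under Algorithm 1, for every finite-state kernel,
$$M_T=o\big(f(T)\ell(T)\big)\ \text{ almost surely},\qquad \mathbb EM_T\le o\big(f(T)\ell(T)\big)+\sum_{t=1}^Te^{-\ell(t)}.$$

*Proof:* Each pair $(d,\ell)$ belongs to at most one epoch. For large $T$, the number of probing steps up to $T$ is therefore at most
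$$2\ell_T\sum_{d=2}^{d_T}c_d\le\frac{4f(T)\ell(T)}{d_T}=o\big(f(T)\ell(T)\big).$$
Only finitely many times have $d_t<d_0$.

The failure probabilities in Lemma 1 are summable over all pairs $(d,\ell)$. Almost surely, then, only finitely many exploitation steps are mistakes. Also, if $d_t\ge d_0$, the probability of an exploitation mistake at time $t$ is at most $e^{-\ell(t)}$. Summing over $t$ completes the proof. ∎

Combining Theorem 1 with (2) and (3) gives the following.

*Corollary 1:* For every finite-state kernel:

(a) With $\ell\equiv1$, we have $M_T=o(f(T))$ almost surely.

(b) With $\ell(t)=1+2\log t$, we have $M_T=o(f(T)\log T)$ almost surely and in expectation. Under Assumption 1, $R_T=o(f(T)\log T)$.

(c) With either choice, if $f(t)=O(t^{1/3})$ and Assumption 1 holds, then almost surely
$$\frac1T\sum_{t=1}^Tg(X_t)=\lambda^*+O\Big(\sqrt{\frac{\log\log T}{T}}\Big).$$

## V. Limits on Learning

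Corollary 1 leaves open whether the factor $f$ can be removed. We show that it cannot, even within $\mathcal P$.

Let $P\in\mathcal P$ have order $K\ge1$, with positive entries for $|h|\ge K$. Call $P$ *nontrivial* if
$$\delta:=\Delta(u,a^\circ)>0\quad\text{for some }u\in\mathcal Z^K,\ a^\circ\in\mathbb A.$$
If $P$ is trivial, (3) shows that all policies have bounded regret. Nontrivial kernels exist: take a memoryless kernel in which two actions have different mean costs.

Fix a nontrivial $P$ and such a pair $(u,a^\circ)$. Since $P$ is positive and $g$ is not constant, $\lambda^*>\min g$. Choose a strictly positive distribution $q$ with
$$\sum_xq(x)g(x)=\lambda^*-\kappa,\qquad\kappa>0.$$
Let $p>0$ bound from below the entries of $q$ and those of $P$ for $|h|\ge K$. Put $W=\max w-\min w$.

We will modify $P$ so that the costly action $a^\circ$ pays off after one particular password. Fix $u_0\in\mathcal Z^K$ that is recurrent under $\mu^*$. Let $\mathcal V_L$ be the set of words of length $L$ that $\mu^*$ can generate from $u_0$. There is one for each observation string, so $|\mathcal V_L|=|\mathbb X|^L$.

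For $v\in\mathcal V_L$ and an integer $D\ge1$, call time $t$ a *trigger* if $H_{t-1}$ ends with $vu$ and $A_t=a^\circ$. Call $t$ a *bonus step* if one of the times $t-D,\dots,t-1$ is a trigger. The kernel $P^v$ draws $X_t$ from $q$ at bonus steps and agrees with $P$ otherwise. It belongs to $\mathcal P$, with order $L+K+D$.

A superscript $v$ marks quantities defined from $P^v$. The symbols $\lambda^*$, $w$, and $\Delta$ continue to refer to $P$.

*Lemma 2:* There is a choice of $D$, independent of $L$ and $v$, with the following properties.

(a) The optimal average cost $\lambda^v$ of $P^v$ is less than $\lambda^*$.

(b) Let $N_v$ count the triggers up to time $T$. There are $\eta_v,C_v>0$ such that, for all policies and all $T$,
$$\Pr{}^v(N_v\le\eta_vT)\le\frac{C_v\,(1+|R_T^v|)}{T}.$$

*Proof:* Take $D\ge2W/\kappa$, and consider any policy under $P^v$, from any starting history. Define
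$$\xi_t=\begin{cases}g(X_t)-\lambda^*+\kappa&\text{at bonus steps},\\ g(X_t)-\lambda^*+w(H_t)-w(H_{t-1})-\Delta_t&\text{otherwise}.\end{cases}$$
The history $H_{t-1}$ determines which case applies. Hence $S_t=\xi_1+\dots+\xi_t$ is a martingale with bounded increments.

Suppose that $B$ of the first $\tau$ steps are bonus steps. Two maximal stretches of non-bonus steps are separated by at least $D$ bonus steps, so there are at most $B/D+1$ such stretches. On each, the terms involving $w$ telescope to at most $W$ in absolute value. Using $\Delta_t\ge0$ and $W/D\le\kappa/2$, we obtain
$$-\frac{3\kappa}2B-W\ \le\ \sum_{t=1}^\tau\big(g(X_t)-\lambda^*\big)-S_\tau\ \le\ \sum_{t=1}^\tau\Delta_t-\frac\kappa2B+W.\tag{4}$$

(a) Start from a history that maximizes $w^v$ among those of length at least $L+K+D$. By (2) for $P^v$ and optional stopping, every policy and every stopping time $\tau$ of finite mean satisfy
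$$\mathbb E^v\sum_{t=1}^\tau\big(g(X_t)-\lambda^v\big)\ge0.\tag{5}$$
We apply this to the following policy, with $\tau$ its duration.

1. Play the actions of $u_0$ in blocks until a block produces $u_0$.
2. Follow $\mu^*$ until the history ends with $v$.
3. Play the $K$ actions of $u$, and then $a^\circ$.
4. Follow $\mu^*$ for $D$ steps.

The first stage has mean length at most $Kp^{-K}$. During the second stage, the last $K$ pairs remain in the recurrent class of $u_0$, because $P$ has full support. From every state in that class, some observation string of bounded length leads under $\mu^*$ to $u_0$ and then generates $v$. Each observation has conditional probability at least $p$, so $\mathbb E^v\tau<\infty$.

The second and fourth stages have $\Delta_t=0$. The third ends in a trigger with probability at least $p^K$, so $\mathbb E^vB\ge p^KD$. By (4),
$$\mathbb E^v\sum_{t=1}^\tau\big(g(X_t)-\lambda^*\big)\le\Delta_{\max}\big(Kp^{-K}+K+1\big)+W-\frac\kappa2p^KD.$$
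Choose $D$ so that the right side is negative. This choice involves neither $L$ nor $v$. Comparison with (5) gives $\sigma:=\lambda^*-\lambda^v>0$.

(b) Now start from the empty history, so that $B\le DN_v$ when $\tau=T$. Combining (2) for $P^v$ with the lower bound in (4) gives
$$G_T^v+C\ge\sigma T-\frac{3\kappa D}2N_v+S_T-Y_T^v,$$
where $C\ge0$ depends only on $P$ and $P^v$.

Put $\eta_v=\sigma/(3\kappa D)$. If $N_v\le\eta_vT$, then either $G_T^v+C\ge\sigma T/4$ or $|S_T-Y_T^v|\ge\sigma T/4$. By Markov's inequality and (3), the first event has probability $O((1+|R_T^v|)/T)$. By Chebyshev's inequality, the second has probability $O(1/T)$. ∎

Each costly action tests at most one password. Because $D$ does not depend on $L$, we can multiply the number of passwords without making any test more informative.

*Lemma 3:* For every $\epsilon>0$ there are $L$ and $c,C>0$ such that, for all policies, all $T$, and $0\le y\le cT$,
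$$\Pr(G_T\le y)\le\frac{Ce^{\epsilon y}}{T}\sum_{v\in\mathcal V_L}\big(1+|R_T^v|\big).$$

*Proof:* Choose $L$ with $D\log(1/p)\le\epsilon\delta|\mathbb X|^L$. A time is a trigger for at most one $v\in\mathcal V_L$, and each trigger adds $\delta$ to $G_T$. Thus $G_T\le y$ implies that, for some $v$,
$$N_v\le z:=\frac{y}{\delta|\mathbb X|^L}.$$

Consider a history of length $T$ with $N_v\le z$. Its probabilities under $P$ and $P^v$ are products whose factors agree except at bonus steps. There are at most $Dz$ of these, and at each a factor at most 1 is replaced by a factor at least $p$. Therefore
$$\Pr(N_v\le z)\le p^{-Dz}\Pr{}^v(N_v\le z)\le e^{\epsilon y}\Pr{}^v(N_v\le z).$$
Take $c=\delta|\mathbb X|^L\min_v\eta_v$, apply Lemma 2(b), and sum over $v$. ∎

*Theorem 2:* Fix a policy. The following conclusions hold under every nontrivial $P\in\mathcal P$.

(a) If $R_T=o(T)$ throughout $\mathcal P$, then $G_T\to\infty$ almost surely.

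(b) If $R_T=O(r(T))$ throughout $\mathcal P$, where $r\ge1$, then $G_T/\log(T/r(T))\to\infty$ in probability along any sequence on which $T/r(T)\to\infty$.

(c) If $R_T=O(T^\beta)$ throughout $\mathcal P$, where $0\le\beta<1$, then $G_T/\log T\to\infty$ almost surely and $R_T/\log T\to\infty$.

*Proof:* For (a), Lemma 3 gives $\Pr(G_T\le y)\to0$ for each fixed $y$, and $G_T$ is nondecreasing.

For (b), fix $\gamma>0$. Take $\epsilon=1/(2\gamma)$ and $y=\gamma\log(T/r(T))$. Eventually $0\le y\le cT$ along the sequence, and Lemma 3 gives
$$\Pr\big(G_T\le\gamma\log(T/r(T))\big)=O\big(\sqrt{r(T)/T}\big).$$

For (c), these bounds are summable over $T=2^i$. The almost sure claim follows from the Borel–Cantelli lemma and monotonicity, since $\gamma$ is arbitrary. Fatou's lemma and (3) give the claim about $R_T$. ∎

We can now identify the attainable rates.

*Theorem 3:*

(i) Let $r\ge1$ be any function. Some policy has $R_T=O(r(T))$ throughout $\mathcal P$ if and only if $r(T)/\log T\to\infty$.

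(ii) Let $m(T)$, $r(T)$, and $T/r(T)$ be nondecreasing, with $1\le m(T)\le r(T)\le T$. The following are equivalent.

- (A) $m(T)/\big(1+\log(T/r(T))\big)\to\infty$.
- (B) Some policy has $M_T=O(m(T))$ almost surely and $\mathbb EM_T=O(r(T))$ under every finite-state kernel.
- (C) Some policy has $G_T=O(m(T))$ almost surely and $R_T=O(r(T))$ under every kernel in $\mathcal P$.

*Proof:* (i) For sufficiency, use Corollary 1(b) with $f(t)=\inf_{s\ge t}r(s)/(1+\log s)$. For necessity, suppose that $r(T)=O(\log T)$ along a sequence. Along it, $\log(T/r(T))\sim\log T$. Theorem 2(b) and (3) then give $R_T/\log T\to\infty$ along that sequence under any nontrivial kernel, a contradiction.

(ii) Assume (A). Apply Theorem 1 with
$$\ell(t)=2+2\log\frac t{r(t)},\qquad f(t)=\inf_{s\ge t}\frac{m(s)}{\ell(s)}.$$
Then $f\ell\le m\le r$, and
$$\sum_{t\le T}e^{-\ell(t)}\le\sum_{t\ge1}\min\Big\{1,\frac{r(T)^2}{t^2}\Big\}\le2r(T).$$
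This proves (B), and (B) implies (C) by (3).

Assume (C). If $T/r(T)\to\infty$, then (A) follows from Theorem 2(b), because $G_T/m(T)$ is bounded in probability. Otherwise $T/r(T)$ is bounded, and we need only show that $m(T)\to\infty$. If $m$ were bounded, $G_T$ would be almost surely bounded throughout $\mathcal P$. Bounded convergence applied to $G_T/T$ would give $R_T=o(T)$, contradicting Theorem 2(a). ∎

## VI. Limiting the Order

The kernels $P^v$ are exceptional, in that many contexts share exactly the same distribution. For a typical kernel, we show that the data produced by any policy yield an upper bound on the order. This permits logarithmic regret.

In this section, $K$ is the least integer such that, for all sufficiently long $h$, the distribution $P(\cdot|h,a)$ depends on $h$ only through its last $K$ pairs. We write $P(\cdot|u,a)$ for its value on long histories ending in $u$.

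Call $P\in\mathcal P$ *separated* if $P(\cdot|u,a)\ne P(\cdot|u',a)$ for every $a$ whenever $u,u'\in\mathcal Z^K$ have different observation strings. Among the positive kernels of any given order, this holds outside finitely many proper affine subspaces.

We use an order estimate based on maximal fluctuations, in the spirit of [19]. Its inputs are an interval of times $I$, a depth $i$, and a threshold $\theta$. Let $N(u,a)$ count the times $t\in I$ at which $H_{t-1}$ ends with $u$ and $A_t=a$. Let $\hat P(\cdot|u,a)$ be the empirical law of $X_t$ at those times.

*Reject* $k$ if two words $u,u'$ of equal length in $(k,i]$ share their last $k$ pairs and, for some $a$ with both counts positive and some $x$,
$$\big|\hat P(x|u,a)-\hat P(x|u',a)\big|>\sqrt{\frac\theta{N(u,a)}}+\sqrt{\frac\theta{N(u',a)}}.$$
The estimate is the least $k\ge0$ that is not rejected. Put
$$\Lambda(k)=\Big\lfloor(k+1)\frac{\log|\mathcal Z|}{\log|\mathbb X|}\Big\rfloor.$$

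We also use the algorithm UCRL2, through the following consequence of [8, Theorems 2 and 4]. For each finite communicating Markov decision process with costs in $[0,1]$, there is a constant $C$ with this property. When UCRL2 is run for $T\ge2$ steps from any state, with confidence parameter $1/(3T)$:

- Its expected total cost exceeds $T\lambda^*$ by at most $C\log T$.
- With probability at least $1-1/(3T)$, its cost over the first $t$ steps exceeds $t\lambda^*$ by at most $C\sqrt{t\log T}$, for all $t\le T$.

For $P\in\mathcal P$ and $L\ge\max(K,1)$, the last $L$ pairs of a long history form the state of such a process. Charging each state the cost of its last observation changes total costs by at most 1.

---
**Algorithm 2** Learning with an estimated bound on the order. For phases $i=1,2,\dots$:

1. {trial} Play $2^i$ independent uniform actions. Estimate the order from these steps, with depth $i$ and $\theta=i^2$. Call the result $k_i'$.
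2. Estimate the order from the run of phase $i-1$, with depth $i$ and $\theta=2^i$. Call the result $k_i$, with $k_1=0$.
3. {run} For the next $T_i=2^{2^i}$ steps:
   - If $k_i'\le\Lambda(k_i)$, run a fresh copy of UCRL2 with confidence parameter $1/(3T_i)$. Its state is the last $\Lambda(k_i)$ pairs, with short histories padded arbitrarily.
   - Otherwise, run one epoch of Algorithm 1 with $\ell=2^i$. Use the largest level $d$ with $c_d\le i$, or $d=2$ if there is none.

---

*Lemma 4:* Let $P\in\mathcal P$. For all large $i$,
$$\Pr(k_i'\ne K)\le e^{-i^2},\qquad\Pr(k_i>K)\le1/T_i.$$
If $P$ is separated, then also $\Pr(\Lambda(k_i)<K)\le1/T_i$.

*Proof:* Call the data *accurate* if $|\hat P(x|u,a)-P(x|u,a)|\le\sqrt{\theta/N(u,a)}$ whenever $K\le|u|\le i$ and $N(u,a)>0$. Successive observations at such a pair $(u,a)$ are independent draws from one law. Apply Hoeffding's inequality with a union bound over $u,a,x$ and the possible counts. The data are inaccurate with probability at most
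$$2|I|(i+1)|\mathcal Z|^{i+1}e^{-2\theta}.$$
For large $i$, this is at most $e^{-i^2}/2$ for the trial and at most $1/(2T_i)$ for the preceding run. Accurate data do not reject $K$. This proves the bound on $\Pr(k_i>K)$.

Divide the trial into blocks of $K+1$ steps. Each block produces any given $(u,a)\in\mathcal Z^K\times\mathbb A$ with conditional probability at least $p^K|\mathbb A|^{-K-1}$. By Azuma's inequality, for some $c>0$, all these counts are at least $c2^i$ except with probability $O(e^{-c2^i})$. The corresponding confidence radii then tend to zero. By minimality of $K$, accurate data reject every $k<K$ once $i$ is large. This proves the bound for $k_i'$.

Divide the preceding run into blocks in the same way. Whatever the actions, a block begins with a given observation string $y\in\mathbb X^K$ with conditional probability at least $p^K$. Hence, for some $c>0$, the following holds except with probability $O(e^{-cT_{i-1}})=o(1/T_i)$. For every $y$, there are a word $u_y\in\mathcal Z^K$ with observation string $y$ and an action $a_y$ such that $N(u_y,a_y)\ge cT_{i-1}$. The radii for these pairs again tend to zero.

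If $\Lambda(k)<K$, then $k<K$ and $|\mathbb X|^K>|\mathcal Z|^{k+1}\ge|\mathcal Z|^k|\mathbb A|$. Two distinct strings $y,y'$ must therefore have $a_y=a_{y'}$, with $u_y$ and $u_{y'}$ sharing their last $k$ pairs. If $P$ is separated, the two distributions differ, so accurate data reject $k$ once $i$ is large. ∎

*Theorem 4:* Under Algorithm 2, the average cost converges to $\lambda^*$ almost surely for every $P\in\mathcal P$. If $P$ is separated, then in addition
$$R_T=O(\log T).$$

*Proof:* By Lemma 4 and the Borel–Cantelli lemma, almost surely $k_i'=K$ and $k_i\le K$ for all large $i$. Every late run is then of one of two kinds: UCRL2 with a window length in $[K,\Lambda(K)]$, or an epoch of Algorithm 1 with $d\ge d_0$ and $c_d\le i$. Their guarantees fail with conditional probabilities at most $1/(3T_i)$ and $e^{-2^i}$, respectively. Both are summable, so only finitely many failures occur.

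If $T$ lies in phase $i\ge2$, then $2^i\le2\log_2T$. Up to time $T$ there are thus $O(\log\log T)$ phases, and the trials take $O(\log T)$ steps. Each late UCRL2 run contributes excess cost $O(\sqrt{T\log T})$. Each other late run has at most $i2^i$ mistakes, so by (2) it obeys the same bound. The total excess cost is therefore at most $o(T)$. It is at least $-o(T)$ by (2), which proves convergence.

Now let $P$ be separated and $i$ large. We bound the expected increase of $G$ during phase $i$. Over any run, this differs from the expected excess cost by $O(1)$, by (2).

- The trial contributes $O(2^i)$.
- The event $\Lambda(k_i)\notin[K,\Lambda(K)]$ has probability at most $2/T_i$ and contributes $O(1)$.
- Outside that event, a UCRL2 run contributes $O(\log T_i)=O(2^i)$. The constant is uniform because only finitely many window lengths are involved.
- Outside that event, an epoch of Algorithm 1 requires $k_i'>K$. By Lemmas 1 and 4, it contributes at most $e^{-i^2}\Delta_{\max}\big(i2^i+T_ie^{-2^i}\big)=O(1)$.

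Phase $i$ thus contributes $O(2^i)$. Since $G$ is nondecreasing, summing over phases gives $\mathbb EG_T=O(\log T)$. The result follows from (3). ∎

This rate has an unavoidable price. By Theorem 2(c), any policy satisfying Theorem 4 must, for every $\beta<1$, have regret that is not $O(T^\beta)$ under some non-separated kernel in $\mathcal P$.

## VII. Future Directions

We have determined the almost sure and expected rates at which a process of unknown order can be controlled. Three questions remain open here.

1. The constants $c_d$ are very large, so Algorithm 1 is not practical. Can a Lempel–Ziv type scheme attain the rates of Theorem 3?
2. What is the best coefficient of $\log T$ in Theorem 4, and when does it equal the coefficient for known order?
3. For which systems with hidden, randomly evolving states is nearly logarithmic regret possible?
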